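# The Shannon Bounding Problem Is Undecidable for Finite-State Stream Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bounding problem of quantitative information flow asks whether a program leaks at most $q$ bits. For boolean programs with inputs and outputs of bounded length, it is hard but decidable. This paper considers deterministic finite-state programs that read a stream of independent, uniformly distributed secret symbols and write a stream of bits. The finite secret alphabet is part of the program. We prove that the exact bounding problem for the Shannon-entropy-based definition is undecidable, and in fact $\Pi^0_1$-complete, even when $q$ is a constant. The constant can be any positive algebraic number for the total flow of an almost surely terminating program, and any algebraic number in $(0,1)$ for the flow per step of a reactive program. In particular, it is undecidable whether a binary hidden Markov process with rational transition probabilities has entropy rate at most $1/2$. The proof rests on a realization theorem, which shows that every algebraic number in $(0,1)$, and also $\pi/4$, is exactly the entropy rate of such a process.

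## 1 Introduction

A program that handles secrets usually reveals something about them through its public output. A quantitative security policy tolerates this up to a stated number of bits. Checking the policy means deciding whether the information flow of a program $M$ is at most $q$.

Yasuoka and Terauchi [1] call this the *bounding problem*. For the Shannon-entropy-based definition with the uniform distribution, they proved that it is not a $k$-safety property, even for constant $q$, and that it is PP-hard for loop-free boolean programs. Later work showed that it remains decidable when loops and recursion are added [3,4,5]. In those decidability results, the secret and the output have bounded length.

Many programs instead process streams. The following two read a secret bit $H_i$ and write a public bit $O_i$ at each step.

$$M_1\equiv\ O_i:=H_i\oplus H_{i-1}\qquad\qquad M_2\equiv\ O_i:=H_i\wedge\neg H_{i-1}$$

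The first leaks one bit per step. The second reports rising edges, and its flow per step is

$$1-\tfrac18\sum_{y\ge1}2^{-y}\,y\log y\ \approx\ 0.678 .$$

In general the output of such a program is a hidden Markov process, and the flow per step is its entropy rate, a quantity studied since Blackwell [6]. It can be approximated to any precision [7]. We show that it cannot be checked exactly against a bound.

The results concern deterministic finite-state programs with uniformly distributed secret streams and binary output.

- Every positive algebraic number is the total flow of a terminating program. Every algebraic number in $(0,1)$ is the flow per step of a reactive program. The same holds for a larger class of numbers, which includes $\pi/4$.
- For each such constant $q$, deciding whether the flow is at most $q$ is $\Pi^0_1$-complete.
- Deciding whether the flow is rational, or whether it is algebraic, is $\Sigma^0_2$-complete.

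The main obstacle is one noted in [1]: hardness of *comparing* two programs [2] does not give hardness of *bounding* one. As $M_2$ illustrates, a flow typically involves an infinite sum of logarithms whose coefficients all have the same sign. In a comparison, the sum of one program can cancel that of the other. A rational bound offers nothing to cancel against. Yet flows are computable reals, so an undecidability proof must produce programs whose flow is exactly $q$. We therefore build programs whose infinite sum converges to a value chosen in advance.

Section 2 gives the definitions. Section 3 states the realization theorems and outlines the construction, and Section 4 derives undecidability. Sections 5 and 6 discuss the scope of the results and earlier work, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $\mathcal H$ for Shannon entropy in bits.

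**Definition 1 (Program).** A *program* has a finite set $S$ of states, an initial state, finite alphabets $\mathbb H$ and $\mathbb O$, and a transition function
$$S\times\mathbb H\to\mathbb O\times(S\cup\{\mathsf{halt}\}).$$
It is *terminating* if $\mathsf{halt}$ is reachable from every state. It is *reactive* if it never halts and its state graph is strongly connected and aperiodic.

Under the uniform distribution $U$, the high security inputs $H_1,H_2,\dots$ are independent and uniform on $\mathbb H$. There are no low security inputs. A terminating program halts with probability one, and its expected output length $\mathrm{len}(M)$ is rational. Since programs are deterministic, the mutual information between input and output equals the entropy of the output.

**Definition 2 (Shannon-Entropy-based Flow).** For a terminating program with output word $O$, and for a reactive program with outputs $O_1,O_2,\dots$, respectively, let
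$$\mathit{SE}[U](M)=\mathcal H(O),\qquad \mathit{SR}[U](M)=\lim_{i\to\infty}\tfrac1i\,\mathcal H(O_1,\dots,O_i).$$

Every finite Markov chain with rational probabilities and an output letter on each transition can be written as a program, by taking $|\mathbb H|$ to be a common denominator. We will describe programs in this probabilistic language. The number $\mathit{SR}[U](M)$ is the entropy rate of the associated stationary hidden Markov process.

### 2.1 Bounding Problem

For a constant $q$, and for programs with $\mathbb O=\{0,1\}$, we define
$$
\begin{aligned}
B_{\mathit{SE}}(q)&=\{M\text{ terminating}\mid \mathit{SE}[U](M)\le q\},\\
B_{\mathit{SR}}(q)&=\{M\text{ reactive}\mid \mathit{SR}[U](M)\le q\}.
\end{aligned}
$$

### 2.2 Admissible Bounds

The numbers that we can realize are sums of series whose individual terms are cheap to generate.

A *machine* is a flowchart with finitely many registers over $\mathbb N$, initially zero. In one step it can load $0$ or $1$, add, subtract (truncating at zero), multiply, divide with rounding down, branch on a comparison, or branch nondeterministically in two ways. It also has an instruction $x:=\mathsf{flip}(y)$, which chooses a string in $\{0,1\}^y$ and stores its number of ones. Different strings give different runs.

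A run may reject, or accept and return a sign $\sigma=\pm1$ and an *exponent* $e\in\mathbb Z$. An accepting run is called a *term*, and its *value* is $\sigma2^{-e}$. Its *time* $\tau$ is its number of steps, its *volume* $v$ is the total length of its flipped strings, and its *height* is its largest register value.

**Definition 3 (Admissible Number).** A *fast series* is a machine together with a constant $C$ such that every term satisfies
$$4v\le e+C,\qquad \tau\le C\bar e^{\,4/5},\qquad \text{height}\le\bar e^{\,C},\qquad\text{where }\bar e=\max(e,2).$$
A real number is *fast* if it is the sum of the values of the terms of a fast series. A real number $q$ is *admissible* if $q\ln2$ is fast.

The sum converges absolutely at a computable rate (Appendix A.1).

**Lemma 1.** *The fast numbers form a ring. It contains every real algebraic number, $\pi$, and $\ln y$ for every positive integer $y$.*

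Thus all real algebraic numbers are admissible, as are $\pi/4$ and $\log3$.

## 3 Realizing a Prescribed Flow

**Theorem 1.** *For every admissible $q>0$, there is a terminating program $M$ with binary output such that $\mathit{SE}[U](M)=q$. It can be computed from a fast series for $q\ln2$.*

**Theorem 2.** *For every admissible $q\in(0,1)$, there is a reactive program $M$ with binary output such that $\mathit{SR}[U](M)=q$. It can be computed from a fast series for $q\ln2$.*

Both follow from a lemma that realizes large multiples of $q$, up to a rational number, by programs of bounded expected length.

**Lemma 2.** *Let $q$ be admissible. There is a constant $\Lambda$ such that for every $t\in\mathbb N$ there are a terminating program $M_t$ and a rational $x_t$ with*
$$\mathit{SE}[U](M_t)=2^tq-x_t,\qquad \mathit{SE}[U](M_t)\le\mathrm{len}(M_t)\le\Lambda .$$
*The outputs of $M_t$ form a binary prefix code that contains two words whose lengths differ by one. All these objects can be computed from $t$ and a fast series for $q\ln2$.*

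We outline the construction. Put $\phi(x)=x\ln x$, with $\phi(0)=0$.

First, we allow coefficients of both signs. A negative term $-\phi(y_0)$ can be written as the sum of $\phi(y)$ over a range with $y_0$ omitted, minus the sum over the whole range. We arrange that the whole ranges add up to a single universal constant $\kappa$. Every signed sum $X$ of a suitable form then gives a program whose flow is a rational affine function of $(X+\kappa)/\ln2$.

Second, we make a signed sum range over the runs of a machine. Words encode candidate runs, and each candidate contributes a finite difference of $\phi$ of high order. If the candidate contains an error, one step size is zero and the difference vanishes. A correct run contributes its value multiplied by a finite difference $G$ that depends on only two parameters.

Third, we remove the unwanted factor $G$. The machine multiplies its term by an approximate inverse of $G$, expands the error into much smaller terms, and treats these in the same way. The new terms obey the same resource bounds as the old ones, so the process can continue forever and leaves no error.

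Finally, $\kappa$ is itself fast, so we can include $-\kappa$ in the target value of $X$.

## 4 Undecidability Under a Constant Bound

A fast series can contain a term that exists only if a given counter machine halts. The realization theorems therefore give the following results.

**Theorem 3.** *Let $q$ be an admissible constant. If $q>0$, then $B_{\mathit{SE}}(q)$ is $\Pi^0_1$-complete. If $0<q<1$, then $B_{\mathit{SR}}(q)$ is $\Pi^0_1$-complete. Both statements remain true with $\ge$ or $=$ in place of $\le$.*

Safety of finite-state programs is decidable. Hence no computable transformation reduces these problems to finite-state safety. This excludes self composition even if the number of copies may depend computably on the program. Moreover, no sound, recursively axiomatized proof system proves all true statements of the form $\mathit{SE}[U](M)\le1$.

**Theorem 4.** *For terminating programs with binary output, deciding whether $\mathit{SE}[U](M)$ is rational is $\Sigma^0_2$-complete, and so is deciding whether it is algebraic. The same holds for $\mathit{SR}[U]$ and reactive programs.*

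There is also a consequence in ergodic theory.

**Corollary 1.** *Given a reactive program with four output letters, it is undecidable whether its stationary output process is measure-theoretically isomorphic to a sequence of fair coin tosses.*

## 5 Discussion

### 5.1 Decidable Cases

For deterministic programs without low security inputs, the channel capacity and the min-entropy-based flow under $U$ both equal the logarithm of the number of possible outputs (see [1]). Here the possible outputs form a regular language. Its cardinality is computable, and its growth rate is a computable algebraic number. So, for rational $q$, the corresponding bounding problems are decidable. In [1], the Shannon-entropy-based definition is separated from these two by $k$-safety. For stream programs it is separated from them by decidability.

Hidden state is essential. If the current state and output letter determine the next state, the usual formula for Markov chains expresses the flow as a rational multiple of the logarithm of a rational number. Comparing it with a rational bound is then decidable. By the Gelfond–Schneider theorem, such a flow is never an irrational algebraic number.

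### 5.2 Scope of the Results

The undecidability concerns exact bounds, and it disappears if the flow is promised to differ from $q$. It does not apply to the loop-free programs of [1]. The programs we construct are very large, and neither their number of states nor their secret alphabet is fixed. Their transition matrices have zero entries, and we make no claim about strictly positive models. Admissibility is sufficient for a number in the stated ranges to be a flow. We do not know whether it is necessary.

## 6 Related Work

The comparison and bounding problems were studied in [2] and [1]. Černý, Chatterjee and Henzinger [3], Chadha and Ummels [4], and Chadha, Kini and Viswanathan [5] obtained complexity bounds for boolean programs with loops or recursion. For non-terminating systems, Biondi et al. [8] define leakage and leakage rates using Markov chains. Mestel [9] distinguishes logarithmic from linear min-entropy flow for deterministic transducers in polynomial time.

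For hidden Markov processes, Blackwell [6] gave an integral formula for the entropy rate, Birch [7] gave converging bounds, and Han and Marcus [10] proved analyticity under positivity assumptions. Watanabe [11] recently ruled out a class of compact characterizations. These works treat the rate as a function of the model, whereas Theorems 2–4 concern its exact values at rational models.

The closest undecidability results that we know in the literature are those of Kiefer [12], on the total variation distance between two hidden Markov models, and of Elkouss and Pérez-García [13], on the capacity of channels with memory. Both quantities involve a maximization, over events or over inputs, which is used to search for a word accepted by a probabilistic automaton. The entropy of a fixed process involves no maximization. Our realization theorems are similar in spirit to the theorem of Hochman and Meyerovitch [14] on entropies of multidimensional shifts of finite type, though they are not a characterization.

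Several ingredients are classical. Cancellation by alternating subset sums goes back to Prouhet [15], and Lemma 6 uses Richardson extrapolation. Fast series resemble the Buffon machines of Flajolet, Pelletier and Soria [16]. Lemma 3 combines digit extraction by modular exponentiation, as in [17], with the digit-by-digit splitting used in exact binomial sampling [18].

## 7 Conclusion

For finite-state programs on uniformly distributed secret streams, exact Shannon bounds cannot be checked algorithmically, even for a bound such as one bit in total or half a bit per step. The reason is that the flow of such a program can be set to the sum of a series generated by a machine. It remains open to characterize the numbers that occur as flows, and to decide the status of the bounding problem for strictly positive hidden Markov models.

## A Proofs

All constructions below are effective, including the choice of constants.

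### A.1 Expanding Products into Terms

A run is determined by its sequence of nondeterministic bits, and the sequences of accepting runs form a prefix-free set. This gives the *counting bound*: at most $2^x$ terms satisfy $\tau+v\le x$. It applies equally to partial runs stopped at the $i$th visit to a given instruction. In particular, a fast series has at most $2^{e/4+O(\bar e^{4/5})}$ terms of exponent $e$, so it converges absolutely at a computable rate.

A machine can guess $x\in\mathbb N$ in time $O(\log(x+2))$, with one run for each $x$. It forms sums by guessing an index. It forms products by calling subroutines in succession, adding their exponents and multiplying their signs.

A *monomial* is an expression
$$z=\pm2^p\prod_i u_i^{r_i}\prod_i\binom{s_i}{k_i},$$
where $p\in\mathbb Z$, the $u_i$ are positive rationals, $r_i\in\mathbb N$, and $0\le k_i\le s_i$. Its *width* $g$ is its number of factors. Its *degree* and *excess* are
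$$d=\sum_i r_i+\sum_i s_i,\qquad \mathrm{ex}(z)=\log|z|+12d .$$

**Lemma 3.** *There is a fixed subroutine that receives the factors of a monomial $z$ one at a time and produces terms whose values sum to $z$. Let $Y\ge2$ bound $g$, $|p|$, and the numerators and denominators of the $u_i$. For each term, the number $W=e+\mathrm{ex}(z)$ satisfies*
$$12d\le W,\qquad 4v\le W,\qquad \tau=O\big((g+\sqrt{gW})\log(W+Y)\big),$$
*and the height is $(W+Y)^{O(1)}$.*

*Proof.* The factor $2^p$ only changes the exponent. For $\binom sk$, execute $\mathsf{flip}(s)$ and reject unless the result is $k$.

For $u^r$, write $u=2^ay$ with $1/2\le y<1$. Let $P$ be the set of positions of the ones in the binary expansion of $y$. Membership of $i$ in $P$ is decided by modular exponentiation in $O(\log(i+1))$ steps. We have
$$u^r=2^{ar}\sum_{(i_1,\dots,i_r)\in P^r}2^{-(i_1+\dots+i_r)}.$$

We produce one run for each tuple. Three flips of total volume $2r$ assign each coordinate a residue modulo $4$. Each residue class is then handled as follows. While $r'>0$ of its coordinates are unplaced, guess a position $i\in P$ in that class, larger than the previous one. Execute $x:=\mathsf{flip}(r')$ and reject if $x=0$. The $x$ selected coordinates are placed at $i$, so add $ix$ to the exponent and subtract $x$ from $r'$. Only the counts need to be stored.

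Put $e^\circ=i_1+\dots+i_r$. A coordinate placed at $i$ takes part in at most $(i+3)/4$ flips of the loop. Hence four times the volume spent on $u^r$ is at most $e^\circ+11r$. At most $\sqrt{2e^\circ}$ positions are guessed, because they are distinct and their sum is at most $e^\circ$.

Since $a\le\log u+1$ and the binomial coefficients are at least $1$, summing over the powers gives
$$\sum_i e_i^\circ\le e+\log|z|+\sum_i r_i\le W .$$
The first inequality yields $4v\le W$. The second, with Cauchy–Schwarz, yields the time bound, and it also bounds the guessed positions and hence the height. Finally, all terms have the same sign, so $2^{-e}\le|z|$, which is $12d\le W$. ∎

Define the constant
$$\kappa=\sum_{\ell\ge1}2^{-\ell}\sum_{y=1}^{\ell^{29}}\phi(y).$$

**Proof of Lemma 1, and that $\kappa$ is fast.** Closure under sums and negation is immediate. For products, exponents are bounded below, so each of the two exponents exceeds their sum by at most a constant. The required bounds follow.

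We use the following criterion. Suppose a number is an absolutely convergent sum of monomials of bounded width. Suppose each monomial has a size $x\ge1$ such that its index can be guessed and its factors computed in time $O(\log(x+1))$, with height $(x+1)^{O(1)}$, and its excess is at most $O(1)-x/2$. Then $0\le W\le e+O(1)-x/2$. So $x$ and $W$ are $O(\bar e)$, and Lemma 3 shows that the number is fast. In particular, rationals are fast.

Let $A=2^{13}$. Then
$$\ln y=\sum_{i=A+1}^{Ay}\ \sum_{r\ge1}\frac1{r\,i^r},$$
and the summand has excess at most $12-r$. Substituting this series into $\kappa$ gives monomials of excess at most $24-\ell+29\log\ell-r$, so the criterion applies with size $\ell+r$. For $\pi$, use the Taylor series of the arctangent in
$$\frac\pi4=\sum_{i=0}^{A-1}\arctan\frac{A}{A^2+i(i+1)} ,$$
where every argument is at most $1/A$.

Let $\alpha$ be a real algebraic number of degree $b\ge2$. Expanding its minimal polynomial at a nearby rational $a$ shows that $\alpha-a$ solves
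$$x=\psi(x),\qquad \psi(x)=\gamma_0+\gamma_2x^2+\dots+\gamma_bx^b,$$
with rational coefficients. As $a\to\alpha$, we have $\gamma_0\to0$, while the other coefficients stay bounded in absolute value by some $\Gamma\ge1$. For $a$ close enough, Lagrange inversion gives the unique small solution:
$$\alpha-a=\sum_{r\ge1}\frac1r\,[x^{r-1}]\,\psi(x)^r .$$
In each monomial of the multinomial expansion, $\gamma_0$ occurs more than $r/2$ times. Writing the multinomial coefficient as a product of binomial coefficients, the monomial has degree at most $br+1$ and absolute value at most $(b\Gamma)^r|\gamma_0|^{r/2}$. Its excess is at most $12-r$ once $\gamma_0$ is small enough. ∎

### A.2 From Signed Sums to Programs

A *weighted alphabet* is a finite set $\Sigma$ of at least two letters, with positive integer weights satisfying $\sum_{a\in\Sigma}2^{-\omega(a)}=1/2$. Extend $\omega$ additively to words.

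A *counting function of arity $c$* maps a word to the number of $c$-tuples of its positions that satisfy a fixed monadic second-order formula. Equivalently, a deterministic finite automaton recognizes the word with the tuple marked [19]. A product of counting functions is a counting function, and the arities add.

A *counting sum* over $\Sigma$ is a number
$$X=\sum_{w\in\Sigma^+}\chi(w)\,2^{-\omega(w)}\phi(f(w)),$$
where $f$ is a counting function of arity $29$ and $\chi:\Sigma^+\to\{-1,0,1\}$ has regular level sets. The sum converges absolutely.

**Lemma 4.** *There is an absolute constant $s_0\in\mathbb N$ with the following property. From a counting sum $X$ over $\Sigma$, one can construct a terminating program $M$ and a rational $\rho$ such that*
$$\mathit{SE}[U](M)=\rho-2^{-s_0}(X+\kappa)/\ln2 .$$
*The outputs form a binary prefix code containing two words whose lengths differ by one, and $\mathrm{len}(M)$ is bounded in terms of $|\Sigma|$ alone.*

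*Proof.* For $w$ of length $\ell$, order the $29$-tuples of positions by putting those counted by $f$ first, and lexicographically within each of the two classes. The rank $\mathrm{rk}(w,\bar x)$ takes each value $1,\dots,\ell^{29}$ once. Give the pair $(w,\bar x)$ multiplicity $1+\chi(w)$ if $\bar x$ is the last tuple counted by $f$, and multiplicity $1$ otherwise.

Consider the triples $o=(w,\bar x,b)$ in which $b\in\{0,1\}$ is less than the multiplicity. Written as words of length $\ell$ over $\Sigma\times\{0,1\}^{30}$, they form a regular language. By construction,
$$\sum_o2^{-\omega(w)}\phi(\mathrm{rk}(w,\bar x))=\kappa+X .$$

Set $p(o)=2^{-s_0-\omega(w)}\mathrm{rk}(w,\bar x)$, where $s_0$ is chosen so that $2^{-s_0}\sum_\ell2^{1-\ell}\ell^{58}<1$. Then $Z=\sum_op(o)<1$. An automaton with nonnegative rational weights computes $p$, by guessing a tuple that does not come after $\bar x$.

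Whenever such an automaton has finite total weight, the total is a computable rational. Indeed, after useless states are removed, the sum $A$ of its transition matrices has spectral radius less than $1$, and the total is obtained from $(I-A)^{-1}$. So $1-Z=\sum_{i\ge1}d_i2^{-i}$ has an eventually periodic binary expansion. Add a letter $\#$ and put $p(\#^i)=d_i2^{-i}$. Now $p$ is a probability distribution, still computed by such an automaton. Its entropy is
$$\sum_op(o)\big(s_0+\omega(w)\big)+\sum_i i\,d_i2^{-i}-2^{-s_0}(\kappa+X)/\ln2 .$$
The first two sums are again finite totals of weighted automata, so they are computable rationals.

To generate $p$, take an automaton with one initial state, of initial weight $1$. Let $z_i$ be the total weight of nonempty words read from state $i$. Replace a transition from $i$ to $j$ of weight $a$ by two transitions with the same letter. One goes to $j$ with probability $az_j/z_i$. The other halts, with probability $a/z_i$ times the final weight of $j$. Omit states with $z_i=0$. The probabilities telescope, so this terminating program has output distribution $p$.

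Finally, encode the $i$th output letter as $1^i0$ and end the output with a further $0$. This gives a prefix code and preserves the entropy. Among the triples with $|w|=2$, there are two that differ only in their first letter. Number these two letters consecutively to obtain lengths differing by one. Before encoding, the expected length is bounded by an absolute constant, which gives the bound on $\mathrm{len}(M)$. ∎

### A.3 Summing over the Runs of a Machine

For a power of two $n\ge16$, put
$$T=n^{12},\qquad N=2^{240}\,T^2n .$$
Let $b\in\mathbb N^T$ list each of $1,\dots,n$ exactly $T/n$ times. For an integer $j$ with $T\le j<2T$, define
$$G(n,j)=\sum_{\xi\in\{0,1\}^T}(-1)^{|\xi|}\,\phi\big(N+j\,(\xi\cdot b)\big),$$
where $|\xi|$ is the number of ones. This is a finite difference of order $T$.

A *$(C,n_0)$-plan* is a machine with at most $C$ registers whose terms also return such a pair $(n,j)$, with $n\ge n_0$ and
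$$v+2T\le e\le CT,\qquad \tau\le CT^{4/5},\qquad \text{height}\le T^C .$$
Its *value* is the sum of $\sigma2^{-e}G(n,j)$ over its terms. This converges absolutely, because $|G(n,j)|\le2^TT^{O(1)}$ and at most $2^{e-2T+CT^{4/5}}$ terms have given $n$ and $e$.

**Lemma 5.** *For every positive integer $C$ there are $n_0$ and a weighted alphabet $\Sigma$ such that the value of every $(C,n_0)$-plan is a counting sum over $\Sigma$.*

*Proof.* We choose constants $K,k,B,D,Q,n_0$ in that order. Each depends only on $C$.

*Step 1: linear instructions and their encoding.* Consider the following instructions on $C+O(1)$ registers, executed relative to a *radix* $n$:
$$x:=0,\quad x:=1,\quad x:=n,\quad x:=y\pm z,\quad x:=y/2,\quad \mathsf{assume}\ x=y,$$
$$x:=x+\mathsf{flip}(Bn),\quad \mathsf{skip}_0,\quad\mathsf{skip}_1,\quad\mathsf{burn},\quad\mathsf{stop}_\pm .$$
An execution fails if a result is not in $\mathbb N$ or an assumption is false. Every instruction also increments a clock register, and $\mathsf{stop}_\pm$ assumes that the new clock value equals a designated register. The *charge* of an execution is its number of flipped coins plus its number of $\mathsf{burn}$ instructions.

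An instruction amounts to one equation for each register and at most one more. Each equation has the form $\sum_i\alpha_ix_i=\gamma$. Here the $x_i$ are old or new register values, $\sum_i|\alpha_i|\le3$, and $\gamma$ is $0$, $1$, $n$, or the number of ones flipped.

Write register values with $K=24C+27$ digits $x_{i,0},\dots,x_{i,K-1}$ in radix $n$. The equation holds exactly when there are integer carries $z_t$, with $z_{K-1}=0$, such that
$$\sum_i\alpha_ix_{i,0}-\gamma=nz_0,\qquad \sum_i\alpha_ix_{i,t}+z_{t-1}=nz_t\quad(0<t<K).\tag{1}$$
The carries are unique, and $|z_t|\le B+3$. Let $k\ge4$ be a power of two exceeding both the total number of digits and the number of equations (1) for any instruction.

Encode an execution of $m$ steps by $m+1$ blocks of $n$ letters, one block for each configuration. Each digit $x$ has its own binary track, which reads $1^x0^{n-x}$. The first letter of a block carries a *label*. This is $\mathsf{start}$ for the first block, and otherwise the instruction just executed together with its carries. If that instruction is a flip, each letter of the block also carries $B$ of the coins.

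Between consecutive blocks, of arbitrary lengths, we impose exactly $k$ *checks*. They are the equations (1), with $n$ read as the length of the later block, the equality of the two lengths, and copies of $0=0$. The *defect* $\Delta$ of a check is its left side minus its right side. It can be written as
$$\Delta=\sum_p\delta(p),$$
where $p$ ranges over the two blocks. The integer $\delta(p)$ is determined by the letter at $p$, by which block contains $p$, and by the later label. Constant terms are assigned to the labelled letter of the later block. Let $D$ be a power of two bounding all $|\delta(p)|$.

Give each letter $4k$ further bits, called *slot bits*. Choose $Q$ so that there are at most $2^Q$ labels. A letter has weight $5k+3$, plus $Q$ if it is labelled, plus $B$ if it carries coins, plus $1$ if its label is a $\mathsf{burn}$. Then
$$\sum_a2^{-\omega(a)}\le2^{5k}\cdot2^{-5k-3}\cdot2\cdot2=1/2 .$$
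Add unused letters to obtain equality. This is $\Sigma$. An encoded execution has weight $\omega_0$ plus its charge, where
$$\omega_0=(m+1)\big((5k+3)n+Q\big).$$

*Step 2: simulating the plan.* We construct a flowchart over the linear instructions. The two sides of every branch begin with $\mathsf{skip}_0$ and $\mathsf{skip}_1$, so an instruction sequence determines its path. At a test, each side verifies its own condition by an instruction that otherwise fails. The flowchart does the following.

1. It simulates the plan. An arithmetic operation takes $O(\log T)$ steps by doubling and halving. A flip is executed in batches of $Bn$ coins, and the fewer than $Bn$ remaining coins are simulated by branches. The charge is recorded in a register.
2. It assumes that the returned $n$ equals the radix. It computes $m=T/(4kn)$ and $\omega_0$, and stores $N-jTn$ and $j$ in two designated registers.
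3. It raises the charge to exactly $e+\log(2D)-\omega_0$. For this it uses batches assumed to contain no ones, followed by fewer than $Bn$ burns.
4. It idles and executes $\mathsf{stop}_\sigma$, which requires the total number of steps to be $m$.

We check that this succeeds for every term when $n_0$ is large. Since $\omega_0/T\to(5k+3)/(4k)<2$, the required charge lies between $v$ and $CT$. A batch takes at most $c$ steps for an absolute constant $c$. With $B=8ckC$, the batches therefore take at most $m/2$ steps. All other work, apart from idling, takes
$$O\big(T^{4/5}(\log T+Bn)\big)=O(n^{10.6})$$
steps, whereas $m=n^{11}/(4k)$. All register values are below $n^K$, and $N<n^{26}$.

Let $R$ be the regular set of instruction sequences of this flowchart. The successful executions of sequences in $R$, over all radices, correspond bijectively to the terms of the plan. The encoding of a term has weight $e+\log(2D)$.

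*Step 3: cancelling the incorrect words.* A *slot* consists of a check, a position in one of its two blocks, and a sign $\pm$. A position belongs to at most $4k$ slots, and we assign one of its slot bits to each.

Call a word *well formed* if it satisfies the following conditions, where $J$ is a constant fixed below.

- It contains no unused letters, begins with a $\mathsf{start}$ block whose tracks are zero, and its later labels spell a sequence in $R$.
- In each block every track lies in $1^*0^+$, and the letters carry coins exactly when the label is a flip.
- Unassigned slot bits are zero, and the length is at least $J$.
- Every defect is divisible by $2D$.

These conditions are regular. For a well-formed word ending in a $\mathsf{stop}_\sigma$ block, let $\chi(w)$ be $\sigma$ times $-1$ raised to the number of slot bits equal to $1$. For other words, let $\chi(w)=0$.

Consider a slot whose two blocks have total length $l$ and whose position is the $i$th of its own block. Its *amount* is $Dl$ if its bit is $0$. If its bit is $1$, its amount is
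$$Dl+2Di\pm\Delta=2Di+\sum_p\big(D\pm\delta(p)\big).$$
Let $V(w)$ be the total amount of all slots. Let $y_1(w)$ and $y_2(w)$ be the numbers formed by the lowest $26$ digits of the registers designated for $N-jTn$ and $j$. These are read in the last block, using its length as the radix. Put
$$f(w)=2D\,y_1(w)+y_2(w)\,V(w).$$

Because $D\pm\delta(p)\ge0$, the function $V$ is a sum of boundedly many counting functions of arity $2$. Each $y_i$ is a sum of counting functions of arity at most $26$. So $f$ is a sum of $J$ counting functions of arity at most $28$, where $J$ depends only on $C$. On words of length at least $J$, it is a single counting function of arity $29$: one coordinate selects the summand, and unused coordinates are fixed at the first position. Take $n_0\ge J$.

Now group the well-formed words that differ only in their slot bits. Suppose some defect $\Delta$ is nonzero. Since $2D$ divides $\Delta$ and $|\Delta|\le Dl$, we have $|\Delta|=2Di$ for some $i$ between $1$ and the length of the longer block. One slot therefore has the same amount for both values of its bit. Changing this bit reverses $\chi$ and preserves $f$ and $\omega$, so the group contributes zero.

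If all defects vanish, the group encodes a term of the plan. There are $4kmn=T$ slots, and each $i\in\{1,\dots,n\}$ occurs in $T/n$ of them. Writing $\xi$ for the slot bits, we have $V=2D(Tn+\xi\cdot b)$, and so
$$f=2D\big(N+j(\xi\cdot b)\big).$$
Now $\phi(2Dx)=2D\phi(x)+2Dx\ln(2D)$, and the alternating sum removes the linear part. The group contributes
$$\sigma\,2^{-e-\log(2D)}\cdot2D\,G(n,j)=\sigma2^{-e}G(n,j).\qquad∎$$

### A.4 Removing the Factor G

**Lemma 6.** *There are two fixed subroutines that take a power of two $n\ge16$ and produce "coefficient terms" and "remainder terms", respectively. Coefficient terms also return $j$ with $T\le j<2T$, and*
$$1=\sum_{\text{coefficient terms}}\sigma2^{-e}G(n,j)+\sum_{\text{remainder terms}}\sigma2^{-e}.\tag{2}$$

- *Coefficient terms have $-394T\le e<0$, $v\le99T$, time $O(T^{4/5})$, and height $T^{O(1)}$.*
- *Remainder terms have $e\ge T$, $2v\le e$, time $O(e^{4/5})$, and height $e^{O(1)}$.*

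*Proof.* *An extrapolation identity.* Let $\mu_r=\sum_\xi(-1)^{|\xi|}(\xi\cdot b)^r$. Then $\mu_r=0$ for $r<T$. Since $T$ is even, $\mu_T=T!\,(n!)^{T/n}$. As $j(\xi\cdot b)/N\le2^{-239}$, Taylor expansion at $N$ gives
$$G(n,j)=\sum_{r\ge T}\frac{(-j)^r\mu_r}{r(r-1)N^{r-1}} .\tag{3}$$
Let $G^*(n,j)$ be the part with $r\ge2T$.

The Lagrange weights for evaluation at $0$ from the nodes $T,\dots,2T-1$ are
$$\lambda_j=(-1)^{j-T}\,\frac Tj\binom{2T-1}{T}\binom{T-1}{j-T}.$$
They satisfy $\sum_j\lambda_j=1$ and $\sum_j\lambda_jj^x=0$ for integers $0<x<T$. Hence
$$1=\sum_ja_jG(n,j)-\sum_ja_jG^*(n,j),\qquad a_j=\lambda_j\,\frac{T(T-1)N^{T-1}}{j^T\,T!\,(n!)^{T/n}} .\tag{4}$$

*Monomials for $a_j$.* We need to write $1/T!$ using far fewer than $T$ factors. Let $\theta=\sqrt T=n^6$. Then
$$\frac1{T!}=\binom{2T}{T}\prod_{a\in\{T+\theta,\,T+2\theta,\,\dots,\,2T\}}\ \prod_{i=0}^{\theta-1}\frac1{a-i}.$$
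Take the $(\theta-1)$st finite difference of $i\mapsto1/(a-i)$ and expand it as a geometric series. Powers of $i$ below $\theta-1$ cancel, leaving
$$\prod_{i=0}^{\theta-1}\frac1{a-i}=\sum_{x\ge0}\sum_{i=1}^{\theta-1}\frac{(-1)^{\theta-1-i}}{(\theta-1)!}\binom{\theta-1}{i}\frac{i^{\theta-1+x}}{a^{\theta+x}} .$$
By $y!\ge(y/3)^y$, each summand has absolute value at most $6^\theta T^{-\theta}\theta^{-x}$.

Multiply out these $\theta$ series, and collect the factorials as $\prod_{i=1}^{\theta-1}(1/i)^\theta$. Writing $x$ now for the sum of the $\theta$ indices $x$, we obtain monomials for $1/T!$ of width $O(\theta)$, degree at most $6T+2x$, and absolute value at most $24^TT^{-T}\theta^{-x}$.

Also $|\lambda_j|\le8^T$, and $(n!)^{-T/n}=\prod_{i=1}^n(1/i)^{T/n}\le(3/n)^T$. So the monomials for $a_j$ have width $O(\sqrt T)$, degree at most $12T+2x$, and absolute value at most $576^T2^{240T}\theta^{-x}$. Since $\log\theta\ge24$, they satisfy
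$$\mathrm{ex}\le394T.\tag{5}$$

*Monomials for $G$.* In (3), group the vectors $\xi$ by the number $k_i$ of ones among the coordinates where $b$ equals $i$. With $y=\sum_iik_i>0$, the monomials are
$$\pm\frac{N}{r(r-1)}\Big(\frac{jy}N\Big)^r\prod_{i=1}^n\binom{T/n}{k_i}.$$
They have width $O(n)$ and degree at most $3r$. Since $N\le2^T$, their absolute value is at most $2^{-237r}$. Hence they satisfy
$$\mathrm{ex}\le-201r.\tag{6}$$

In both families the indices can be guessed, and the factors handed to Lemma 3, one at a time with a fixed number of registers. Both expansions converge absolutely. By (5), (6) and $W\ge0$, terms of $a_j$ have exponent at least $-394T$, and terms of $G$ have exponent at least $201T$.

*Splitting the terms.* The coefficient terms are the terms of the $a_j$ with negative exponent. By (5), they satisfy $4v\le W\le394T$. The remainder terms are of two kinds.

- The product of a term of $a_j$ with nonnegative exponent and a term of $G(n,j)$. Here $e\ge201T$ and $4v\le e+193T\le2e$.
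- Minus the product of any term of $a_j$ and a term of $G^*(n,j)$. Here $4v\le e+394T-402T$, so $e\ge8T$ and $4v\le e$.

Equation (2) now follows from (4).

For a remainder term, both calls to Lemma 3 have width $O(\sqrt T)$ and $W=O(e)$. The indices $x$ and $r$ are bounded by the degrees, so they are also $O(e)$. The time is therefore $O(e^{3/4}\log e)$, and the height is $e^{O(1)}$. The same argument applies to coefficient terms with $T$ in place of $e$. ∎

A *$(C,E)$-series* is a machine with at most $C$ registers whose terms satisfy
$$e\ge E,\qquad 2v\le e,\qquad \tau\le Ce^{4/5},\qquad \text{height}\le e^C .$$
Its value is the sum of the values of its terms.

**Lemma 7.** *For every $C$ there is $C'$ with the following property. For every power of two $n_0\ge16$, each $(C,1000\,n_0^{12})$-series can be converted into a $(C',n_0)$-plan of the same value.*

*Proof.* The plan generates a term of the series and then enters a loop. If the current exponent is $e$, it takes the largest power of two $n$ with $1000\,n^{12}\le e$. Thus $n\ge n_0$ and $1000T\le e<2^{22}T$. It then chooses between two actions.

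- Multiply by a coefficient term for $n$, and accept with that term's $(n,j)$.
- Multiply by a remainder term for $n$, and repeat the loop.

The inequality $2v\le e$ holds at every entry to the loop. Each repetition multiplies $e$ by at least $1+2^{-22}$. The times of the rounds are therefore bounded by a geometric series. So at each entry the total time is $O(e^{4/5})$ and the height is $e^{O(1)}$, with constants depending only on $C$.

On acceptance, the exponent is less than $2^{22}T$. It exceeds the volume by at least $500T-394T-99T\ge2T$. Hence the machine is a $(C',n_0)$-plan.

Let $V_i$ be the sum of the current values over the partial runs that enter the loop for the $i$th time. Then $V_1$ is the value of the series. By (2), the runs that accept in round $i$ contribute $V_i-V_{i+1}$ to the value of the plan. Exponents at the $i$th entry are at least $i$, so the counting bound gives
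$$|V_i|\le\sum_{e\ge i}2^{-e/2+O(e^{4/5})}\longrightarrow0 .$$
Thus the plan has value $V_1$. ∎

Lemma 7 requires all exponents to be large. We can arrange this by changing the target by a rational multiple of $\ln2$.

**Lemma 8.** *Let $\beta$ be fast. There is a constant $C$ such that, for all $t,E\in\mathbb N$, there are a rational $\rho$ and a $(C,E)$-series of value $\rho\ln2-2^t\beta-\kappa$.*

*Proof.* Let $F\ge4E$ be an integer that is sufficiently large in terms of $t$. Compute $\rho\in2^{-F}\mathbb Z$ such that $X=\rho\ln2-2^t\beta-\kappa$ satisfies $|X|\le2^{-F}$. Since $|\rho|\le2^{t+O(1)}$, it is a sum of at most $2F$ signed powers of two. A binary tree in the flowchart selects one of them and loads its exponent in time $O(\log F)$.

We obtain a series for $X$ from the three fixed fast series for $\ln2$, $\beta$ and $\kappa$. Each term, of exponent $e$, comes from a term of one of them with exponent $e_0\le e+t+O(1)$.

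Keep the terms with $e\ge F$. For large $F$ they satisfy $e_0\le3e/2$ and $4v\le e_0+O(1)\le2e$. Their time is $O(e^{4/5})$ and their height is $e^{O(1)}$. These constants and the number of registers are independent of $t$ and $F$. By the counting bound, the absolute values of the kept terms sum to at most $2^{-F/3}$.

The discarded terms are finite in number. Their sum is a computable element of $2^{-F}\mathbb Z$ of absolute value at most $2^{-F}+2^{-F/3}\le2^{-F/4}$. Replace them by the binary digits of this sum, selected by another binary tree. The new terms have exponents in $[F/4,F]$, volume $0$, time $O(\log F)$, and height $O(F)$. ∎

### A.5 The Main Theorems

**Proof of Lemma 2.** Let $\beta=q\ln2$. Take $C$ from Lemma 8, then $C'$ from Lemma 7, and then $\Sigma$ and a power of two $n_0\ge16$ from Lemma 5 applied to $C'$. None of these depends on $t$.

By these three lemmas, for each $t$ there is a rational $\rho'$ such that
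$$X=\rho'\ln2-2^{t+s_0}\beta-\kappa$$
is a counting sum over $\Sigma$. Lemma 4 gives a program $M_t$ of flow $\rho-2^{-s_0}\rho'+2^tq$, whose expected length is bounded in terms of $|\Sigma|$. The entropy of a binary prefix code is at most its expected length. ∎

**Proof of Theorem 1.** First let $q>3$. Apply Lemma 2 with $t\ge1$ and $2^t\ge\Lambda$. Then $q-2^{-t}x_t\in[0,1]$, so the rational number $x=2^{-t}x_t-2$ is positive. Let $d_1,d_2,\dots$ be the eventually periodic binary digits of its fractional part.

The program writes $1^{i-1}0$ with probability $2^{-i}$, for $i\ge1$. It then writes $\lfloor x\rfloor+d_i$ independent fair bits. If $i=t$, it then runs $M_t$. This is a terminating finite-state program. By the chain rule, its flow is
$$2+x+2^{-t}(2^tq-x_t)=q .$$

For general $q>0$, let $h$ be the binary entropy function. Choose an integer $u\ge1$ such that $q'=2^u\big(q-h(2^{-u})\big)>3$. By Lemma 1,
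$$q'\ln2=2^uq\ln2-2^uu\ln2+(2^u-1)\ln(2^u-1)$$
is fast. With probability $2^{-u}$, write $1$ and run a program of flow $q'$. Otherwise write $0$ and halt. The flow is $h(2^{-u})+2^{-u}q'=q$. ∎

**Proof of Theorem 2.** In Lemma 2 we have $2^tq-\Lambda\le x_t\le2^tq$. Since $0<q<1$, for large $t$ the rationals $x_t$ and $y=2^t-\mathrm{len}(M_t)-x_t$ are both nonnegative. Let $a$ be a common denominator.

A *round* runs $M_t$ independently $a$ times, writes $ax_t$ fair bits, and then writes $ay$ zeros. Its outputs form a prefix code with entropy $a2^tq$ and expected length $a2^t$. Let $M$ repeat rounds forever. Its reachable state graph is strongly connected. It is aperiodic because two possible round lengths differ by one.

Let $\nu$ be the index of the round containing the $i$th output bit. The part of that round after bit $i$ has expected length and entropy bounded independently of $i$, because $M$ has finitely many states. Wald's identity, applied to the lengths and to the negative log-probabilities of the rounds, gives
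$$a2^t\,\mathbb E\nu=i+O(1),\qquad a2^tq\,\mathbb E\nu=\mathcal H(O_1,\dots,O_i)+O(1).$$
Hence $\mathit{SR}[U](M)=q$. ∎

**Proof of Theorems 3 and 4.** Both flows are computable reals, uniformly in $M$. For a terminating program, pad the output with blanks. The $i$th summand in the chain rule is at most $\Pr[|O|\ge i-1]\log(|\mathbb O|+1)$, which decreases geometrically at a computable rate.

For a reactive program, take the stationary version, and let $S_1$ be its first transition. By Birch's bounds [7], the computable numbers
$$\mathcal H(O_i\mid O_1,\dots,O_{i-1},S_1)\qquad\text{and}\qquad\mathcal H(O_i\mid O_1,\dots,O_{i-1})$$
converge to the entropy rate from below and from above. Admissible numbers are computable, so the problems of Theorem 3 are in $\Pi^0_1$. Quantifying over rational or algebraic $q$ puts those of Theorem 4 in $\Sigma^0_2$.

For hardness, let $P$ be a deterministic two-counter machine with a marked instruction, started with zero counters. Let $I_P$ be the set of times $t\ge1$ at which it executes that instruction. Such machines simulate Turing machines [20]. Hence emptiness of $I_P$ is $\Pi^0_1$-complete, and finiteness of $I_P$ is $\Sigma^0_2$-complete. Put
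$$\delta_P=\sum_{t\in I_P}2^{-t!}\in[0,1).$$
A fast series for $\delta_P$ simulates $P$, maintains $t!$, and may accept at each marked step. Its terms have volume $0$, time $O(t)$, and height $O(t!)$, with constants independent of $P$.

Fix a rational $\varepsilon>0$ such that $q-\varepsilon>0$, and also $q+\varepsilon<1$ in the reactive case. By Lemma 1 and Theorems 1 and 2, we can compute from $P$ programs with flows $q+\varepsilon\delta_P$ and $q-\varepsilon\delta_P$. The first flow is at most $q$, and equal to $q$, exactly when $I_P$ is empty. The second is at least $q$ exactly when $I_P$ is empty. This proves Theorem 3.

For Theorem 4, take $q=1/2$. If $I_P$ is finite, then $\delta_P$ is rational. If $I_P$ is infinite, then $\delta_P$ is a Liouville number and hence transcendental. ∎

**Proof of Corollary 1.** Mixing Markov shifts are isomorphic to Bernoulli shifts, factors of Bernoulli shifts are Bernoulli, and Bernoulli shifts are isomorphic exactly when their entropies agree [21]. So the stationary output of a reactive program is isomorphic to fair coin tossing exactly when its entropy rate is $1$.

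Given a reactive program $M$ with binary output, run two independent copies side by side. The result is reactive, has four output letters, and has entropy rate $2\,\mathit{SR}[U](M)$. The claim follows from the equality case of Theorem 3 with $q=1/2$. ∎
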